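# The Self-Adaptive Two-Step Extragradient Method for Equilibrium Problems That May Have No Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed self-adaptive extragradient method for pseudomonotone equilibrium problems in a real Hilbert space. We keep the usual convexity, Lipschitz-type and weak semicontinuity hypotheses, but do not assume that a solution exists. If one does, the iterates converge weakly to a solution. Otherwise every ball contains only $O(N/\log N)$ of the first $N$ iterates, and their norms tend to infinity under a compactness condition that always holds in finite dimensions. For monotone bifunctions, the average displacement converges in norm to the least-norm point in the closure of the set of linear perturbations that make the problem solvable. For the unrelaxed method on monotone Lipschitz variational inequalities, with a suitable adaptive step-size, the individual scaled displacements converge to this point. In that case the iterates either converge weakly to a solution or tend to infinity in norm, in every Hilbert space.

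**MSC:** 47H05; 47J25; 65K15; 90C33

**Keywords:** equilibrium problem; pseudomonotone bifunction; extragradient method; weak convergence; infeasibility detection

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* reads
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall y\in C. \tag{EP}$$
It goes back to Fan [1] and Blum and Oettli [2], and covers variational inequalities, saddle point problems and Nash games.

Tran et al. [3] extended Korpelevich's extragradient method [4] to pseudomonotone problems (EP). Hieu et al. [5] gave a step-size rule that needs no Lipschitz-type constants. Pholasa et al. [6] considered the relaxed scheme
$$\begin{cases} y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\frac12\|x_n-y\|^2\},\\ z_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2\},\\ x_{n+1}=(1-\beta_n)x_n+\beta_nz_n.\end{cases} \tag{1.1}$$
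Their main theorem asserts weak convergence when (EP) is solvable. Later work adds inertia [7], removes monotonicity [8], or gives parameter-free last-iterate rates [9]. These results also assume that a solution exists.

For nonexpansive iterations, the unsolvable case is well understood. Pazy [10] identified the limit of the average displacement. Baillon, Bruck and Reich [11] showed that, for an averaged map, the displacements converge and the orbit tends to infinity when there is no fixed point. Directions of escape are studied in [12], and such results underlie infeasibility detection in splitting methods [13]. They do not apply to (1.1), because the extragradient map can be expansive even for a cocoercive operator [14]. Outside the nonexpansive setting, hybrid methods detect unsolvability by projecting onto additional half-spaces [15], and Anh and Hai [16] showed, under extra conditions, that their projection methods are bounded exactly when (EP) is solvable.

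In this paper we remove the solvability hypothesis from the main theorem of [6] and describe the behaviour of (1.1) itself. Under Assumption 1 below, we prove the following.

- If there is no solution, the iterates tend to infinity along a set of indices of density one. The whole sequence does so under a compactness condition. In finite dimensions, if $\limsup\|x_{n+1}\|/\|x_n\|\le1$, every limiting direction is a solution at infinity (Theorem 3.6).
- For monotone $f$, Pazy's theorem holds for (1.1) (Theorem 3.8).
- For monotone $f$ with a Lipschitz condition of product form, $\beta_n=1$ and $\limsup\lambda_n<1/L$, the Baillon–Bruck–Reich theorem holds as well (Theorem 3.9).

The solvable case is essentially known [5, 6] and is included for completeness. To our knowledge, the statements about unsolvable problems are new. The main tool is Lemma 3.4, which bounds the accumulated residual by the geometry of the iterates alone.

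Section 2 collects the preliminaries. Section 3 contains the algorithm and its analysis. Section 4 treats variational inequalities, and Section 5 gives examples.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_K$ for the metric projection onto $K$, and $EP(f,C)$ for the solution set of (EP).

**Definition 2.1.** The bifunction $f$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) of *Lipschitz type* if there are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

**Assumption 1.**

- $f_1$. $f(x,x)=0$ on $C$, and $f$ is pseudomonotone.
- $f_2$. $f$ is of Lipschitz type.
- $f_3$. Each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$. If $f$ is monotone, we only require upper semicontinuity in norm.
- $f_4$. Each $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

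The hypotheses on $f$ in [6] imply these, and they are in force throughout Sections 2 and 3.

**Lemma 2.2** ([17, Proposition 12.26]). *If $g:C\to\mathbb R$ is convex and lower semicontinuous, then $g+\frac12\|x-\cdot\|^2$ has a unique minimizer $y$ on $C$, and $g(w)-g(y)\ge\langle x-y,w-y\rangle$ for all $w\in C$.*

**Lemma 2.3** ([17, Theorem 5.5, Corollary 5.8]). *Let $K$ be nonempty, closed and convex. Suppose that $\|x_n-p\|$ is nonincreasing for each $p\in K$, and that all weak cluster points of $\{x_n\}$ lie in $K$. Then $x_n\rightharpoonup x^*\in K$ and $P_Kx_n\to x^*$.*

**Lemma 2.4** (Fan [1]). *If $Q\subset C$ is nonempty, convex and norm compact, there is $p\in Q$ with $f(p,w)\ge0$ for all $w\in Q$.*

By $f_1$, such a point also satisfies $f(w,p)\le0$ for all $w\in Q$.

**Lemma 2.5** ([2], [18, Lemma 2.12]). *If $f$ is monotone and $r>0$, there is $p_r\in C$ with $f(p_r,w)+\frac1r\langle p_r,w-p_r\rangle\ge0$ for all $w\in C$.*

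For $w\in C$, put $L_w=\{p\in C:f(w,p)\le0\}$. This set is closed and convex. The next fact is Minty's lemma.

**Lemma 2.6.** $EP(f,C)=\bigcap_{w\in C}L_w$.

*Proof.* The inclusion $\subset$ follows from $f_1$. Let $p$ lie in the intersection, let $w\in C$, and put $w_t=p+t(w-p)$ for $t\in(0,1)$. Then
$$0\le tf(w_t,w)+(1-t)f(w_t,p)\le tf(w_t,w).$$
Divide by $t$, let $t\downarrow0$ and use $f_3$. ∎

The closed convex cone
$$D=\{d\in\mathbb E: w+sd\in L_w\ \text{ for all } w\in C,\ s\ge0\}$$
consists of the common recession directions of the sets $L_w$. In view of Lemma 2.6, we call its nonzero elements *solutions at infinity*.

We shall also use a compactness condition of the kind familiar from noncoercive existence theory [19]:

**(AC)** There is $w_0\in C$ such that, whenever $p_j\in C$, $f(p_j,w_0)\ge0$ and $\|p_j\|\to\infty$, the sequence $p_j/\|p_j\|$ does not converge weakly to $0$.

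Condition (AC) is automatic in finite dimensions. It also holds for semicoercive problems, where $f(x,w_0)\le-\alpha\|x-Tx\|^2+M(1+\|x\|)$ with $\alpha>0$ and $T$ compact and linear. Indeed, the unit vectors $u_j=p_j/\|p_j\|$ then satisfy $u_j-Tu_j\to0$, which excludes $u_j\rightharpoonup0$.

Finally, for $x\in C$ put
$$A(x)=\{a\in\mathbb E: f(x,w)\ge\langle a,w-x\rangle\ \ \forall w\in C\},\qquad \mathcal R=\bigcup_{x\in C}A(x).$$
Thus $a\in\mathcal R$ exactly when the perturbed bifunction $f(x,y)-\langle a,y-x\rangle$ has an equilibrium.

## 3. An Algorithm and Its Convergence Analysis

**Algorithm 1.**

**Initialization.** Choose $x_0\in C$, $\lambda_0>0$, $\mu\in(0,1)$ and $\{\beta_n\}\subset[\beta,1]$, where $\beta>0$.

**Step 1.** Compute $y_n$, $z_n$ and $x_{n+1}$ by (1.1).

**Step 2.** Put
$$q_n=\|x_n-y_n\|^2+\|z_n-y_n\|^2,\qquad \Delta_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n),$$
and
$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu q_n/(2\Delta_n)\},&\Delta_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{3.1}$$
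Return to Step 1 with $n+1$ in place of $n$.

**Remark 3.1.** Rule (3.1) is that of [5]. Since $\Delta_n\le\max\{c_1,c_2\}q_n$, the steps decrease to a positive limit. Hence there are $\theta\in(0,1)$, $n_0\ge0$ and constants $\underline\lambda,\overline\lambda$ such that
$$0<\underline\lambda\le\lambda_n\le\overline\lambda\quad(n\ge0),\qquad 2\lambda_n\Delta_n\le\theta q_n\quad(n\ge n_0).\tag{3.2}$$
Our proofs use (3.1) only through (3.2). They therefore also cover all steps in a compact subinterval of $(0,\min\{\frac1{2c_1},\frac1{2c_2}\})$, which is the property used in the proof in [6].

We do not use the explicit formula of [6], because it can return a zero step. For $f(x,y)=y-x$ on $[0,\infty)$, with $x_0=2$, $\lambda_0=1$ and $c_1=c_2=\frac12$, it gives $\lambda_1=0$.

Put $\kappa=\beta(1-\theta)$ and $\tau_n=\beta_n\lambda_n$. Note that $\|x_{n+1}-x_n\|\le\|z_n-x_n\|\le\sqrt{2q_n}$.

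**Lemma 3.2.** *For all $n\ge n_0$ and $w\in C$,*
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2+2\tau_nf(y_n,w)-\kappa q_n,\tag{3.3}$$
$$\lambda_nf(y_n,w)\ge\langle x_n-z_n,w-z_n\rangle-q_n.\tag{3.4}$$

*Proof.* Lemma 2.2 gives
$$\lambda_n\big(f(y_n,w)-f(y_n,z_n)\big)\ge\langle x_n-z_n,w-z_n\rangle,\tag{3.5}$$
$$\lambda_n\big(f(x_n,z_n)-f(x_n,y_n)\big)\ge\langle x_n-y_n,z_n-y_n\rangle.\tag{3.6}$$
Adding these and using (3.2), we obtain
$$\lambda_nf(y_n,w)\ge\langle x_n-z_n,w-z_n\rangle+\langle x_n-y_n,z_n-y_n\rangle-\tfrac\theta2q_n.$$
This implies (3.4). Expanding the two inner products yields
$$\|z_n-w\|^2\le\|x_n-w\|^2+2\lambda_nf(y_n,w)-(1-\theta)q_n.$$
Now (3.3) follows from the convexity of $\|\cdot-w\|^2$. ∎

**Lemma 3.3.** *If $x_{n_j}\rightharpoonup\bar x$ and $q_{n_j}\to0$, then $\bar x\in EP(f,C)$.*

*Proof.* We have $y_{n_j}\rightharpoonup\bar x\in C$, and (3.4) gives $\liminf_jf(y_{n_j},w)\ge0$ for each $w\in C$. If $f(\cdot,w)$ is sequentially weakly upper semicontinuous, then $f(\bar x,w)\ge0$. If $f$ is monotone, then $f(w,\bar x)\le\liminf_jf(w,y_{n_j})\le0$ by $f_4$, and Lemma 2.6 applies. ∎

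The usual analysis compares the iterates with a solution. We compare each finite stretch of iterates with an equilibrium of its own convex hull.

**Lemma 3.4.** *Let $\Gamma=4/\kappa+4/\kappa^2$. For all $n>m\ge n_0$,*
$$\sum_{k=m}^{n-1}q_k\le\Gamma\,\|x_n-x_m\|\max_{m\le k\le n}\|x_k-x_m\|.$$

*Proof.* Denote the sum by $S$ and the maximum by $R$, and put $\delta=\|x_n-x_m\|\le R$. Lemma 2.4 gives $p\in\operatorname{conv}\{y_m,\dots,y_{n-1}\}$ with $f(y_k,p)\le0$ for $m\le k<n$. Clearly $\|p-x_m\|\le R+\sqrt S$. Summing (3.3) gives
$$\kappa S\le\|x_m-p\|^2-\|x_n-p\|^2\le2\delta\|p-x_m\|\le2\delta R+\frac\kappa2S+\frac2\kappa\delta^2 .$$
The claim follows because $\delta^2\le\delta R$. ∎

**Lemma 3.5.** *Let $r,\eta>0$ and $V\ge1$. Suppose that $n_0\le k_0<\dots<k_V\le N$ satisfy $\|x_{k_i}\|\le r$ and $q_{k_i}\ge\eta$. Then $V\ln V\le2MN$, where $M=8r^2\Gamma(1+\Gamma)/\eta$.*

*Proof.* Let $g_i=k_{i+1}-k_i$. Fix $i<j$, and put
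$$g=\max_{i\le l<j}g_l,\qquad S=\sum_{k=k_i}^{k_j-1}q_k\ge\eta(j-i).$$
If $i\le l<j$ and $k_l\le k\le k_{l+1}$, the Cauchy–Schwarz inequality gives $\|x_k-x_{k_l}\|\le\sqrt{2gS}$. By Lemma 3.4,
$$S\le2r\Gamma\big(2r+\sqrt{2gS}\big)\le4r^2\Gamma+\tfrac12S+4r^2\Gamma^2g.$$
Since $g\ge1$, it follows that $j-i\le Mg$.

Thus any $l$ consecutive gaps include one of length at least $l/M$. In particular, at least $\lfloor V/l\rfloor$ of the $V$ gaps have this property. Consequently
$$MN\ge M\sum_{i}g_i\ge\sum_{l=1}^V\#\{i:Mg_i\ge l\}\ge\sum_{l=1}^V\lfloor V/l\rfloor\ge\tfrac12V\ln V.\qquad∎$$

**Theorem 3.6.** *Let $f$ satisfy Assumption 1, and let the sequences be generated by Algorithm 1.*

(i) *If $EP(f,C)\ne\emptyset$, then $x_n$, $y_n$ and $z_n$ converge weakly to some $x^*\in EP(f,C)$, and $P_{EP(f,C)}x_n\to x^*$.*

(ii) *If $EP(f,C)=\emptyset$, then for every $r>0$,*
$$\#\{n\le N:\|x_n\|\le r\}=O(N/\log N).$$

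(iii) *If $EP(f,C)=\emptyset$ and (AC) holds, then $\|x_n\|\to\infty$.*

(iv) *If $EP(f,C)=\emptyset$, $\dim\mathbb E<\infty$ and $\limsup\|x_{n+1}\|/\|x_n\|\le1$, then*
$$\operatorname{dist}\Big(\frac{x_n}{\|x_n\|},D\Big)\to0\quad\text{and}\quad\frac{\|x_n\|}{\max_{k\le n}\|x_k\|}\to1.$$

*In particular, (EP) is solvable if and only if some ball contains $x_n$ for a set of indices of positive upper density. Under (AC), one bounded subsequence suffices.*

*Proof.* (i) For each solution $p$ we have $f(y_n,p)\le0$. By (3.3), $\|x_n-p\|$ is nonincreasing for $n\ge n_0$, and $q_n\to0$. Lemmas 3.3, 2.6 and 2.3 give the conclusion.

(ii) By Lemma 3.3 and weak compactness of balls, there is $\eta>0$ such that $q_n\ge\eta$ for all but finitely many $n$ with $\|x_n\|\le r$. Apply Lemma 3.5.

(iii) Suppose that a subsequence $\{x_{n_j}\}$ is bounded. As in (ii), the numbers $q_{n_j}$ are eventually bounded away from zero. Hence $S_j=\sum_{k=n_0}^{n_j-1}q_k\to\infty$.

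Let $p_j$ be given by Lemma 2.4 for the set $\operatorname{conv}\{w_0,y_{n_0},\dots,y_{n_j-1}\}$. Then $f(p_j,w_0)\ge0$, and (3.3) gives
$$\kappa S_j\le2\|x_{n_j}-x_{n_0}\|\,\|p_j-x_{n_0}\|=O(1+\|p_j\|).\tag{3.7}$$
So $\|p_j\|\to\infty$. By (AC), we may pass to a subsequence with $p_j/\|p_j\|\rightharpoonup d\ne0$.

Fix $k\ge n_0$. For large $j$, (3.3) gives $\|x_{k+1}-p_j\|^2\le\|x_k-p_j\|^2$. Dividing by $\|p_j\|$ and passing to the limit, we get $\langle x_{k+1}-x_k,d\rangle\ge0$. Thus $\{\langle x_k,d\rangle\}_{k\ge n_0}$ is nondecreasing. It has a bounded subsequence, so it is bounded.

Since $\|y_k-x_k\|\le\sqrt{S_j}$ for $n_0\le k<n_j$, the choice of $p_j$ and (3.7) now yield
$$\langle p_j,d\rangle\le O(1)+\|d\|\sqrt{S_j}=O\big(\sqrt{\|p_j\|}\big).$$
This contradicts $\langle p_j,d\rangle/\|p_j\|\to\|d\|^2>0$.

(iv) By (iii), $\|x_n\|\to\infty$. Let $\pi=P_D$, and let $P$ be the orthogonal projection onto $\operatorname{span}D$. Put
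$$\phi(x)=\operatorname{dist}^2(x,D)=\|x\|^2-\|\pi x\|^2.$$
The map $\pi$ is nonexpansive and positively homogeneous, and $\pi=\pi\circ P$.

*Step 1: motion along $D$.* For $d\in D$, take $w=y_k+sd$ in (3.3) and let $s\to\infty$. This gives $\langle x_{k+1}-x_k,d\rangle\ge0$ for $k\ge n_0$. Since $\|\pi x\|^2=\max_{d\in D}(2\langle x,d\rangle-\|d\|^2)$, we obtain
$$0\le2\langle x_n-x_m,\pi x_m\rangle\le\|\pi x_n\|^2-\|\pi x_m\|^2\qquad(n\ge m\ge n_0).\tag{3.8}$$

For large $N$, write $R=R_N=\max_{k\le N}\|x_k\|$. Choose a basis $d_1,\dots,d_l$ of $\operatorname{span}D$ inside $D$. Then $\|Pu\|$ is at most a constant times $\sum_i|\langle u,d_i\rangle|$, and each sequence $\langle x_k,d_i\rangle$ is nondecreasing for $k\ge n_0$. So, for some $M$ independent of $N$,
$$\sum_{k=n_0}^{N-1}\|P(x_{k+1}-x_k)\|\le MR.\tag{3.9}$$

*Step 2: equilibria of large sets lie near $D$.* Put $C_R=\{w\in C:\|w\|\le\sqrt R\}$. Let $\varepsilon(R)$ be the supremum of $\operatorname{dist}(p,D)/R$ over all $p\in\bigcap_{w\in C_R}L_w$ with $\|p\|\le2R$, with the convention $\sup\emptyset=0$.

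We claim that $\varepsilon(R)\to0$. Suppose that such points satisfy $p/R\to d$ along a sequence $R\to\infty$. For fixed $w\in C$ and $s\ge0$, we eventually have $w+(s/R)(p-w)\in L_w$. Hence $w+sd\in L_w$, so $d\in D$. Compactness of the ball of radius $2$ proves the claim.

*Step 3: a partition.* Fix $\delta\in(0,1)$. Call $k\in[n_0,N)$ *long* if $q_k>\delta^2R^2$. By Lemma 3.4 there are at most $4\Gamma/\delta^2$ long indices.

Split the remaining indices into blocks $[m,n)$ of consecutive integers. Close a block as soon as
$$\ell=\sum_{k=m}^{n-1}\|P(x_{k+1}-x_k)\|$$
reaches $\delta R$, or the next index is long, or $n=N$. Each block has $\ell\le3\delta R$. By (3.9), the number of blocks is bounded independently of $N$.

*Step 4: the change of $\phi$.* For a block $[m,n)$, apply Lemma 2.4 to $\operatorname{conv}(C_R\cup\{y_m,\dots,y_{n-1}\})$. The resulting point is
$$p=(1-s)w+s\bar y,\qquad s\in[0,1],\quad w\in C_R,\quad\bar y\in\operatorname{conv}\{y_m,\dots,y_{n-1}\}.$$
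For large $R$ we have $\|p\|\le2R$, so $\|p-\pi p\|\le\varepsilon(R)R$. Moreover,
$$\|\pi p-s\pi x_m\|\le\|Pp-sPx_m\|\le\sqrt R+4\delta R\le5\delta R.$$
By (3.3), $\|x_n-p\|\le\|x_m-p\|$. Therefore
$$\|x_n\|^2-\|x_m\|^2\le2\langle x_n-x_m,p\rangle\le2s\langle x_n-x_m,\pi x_m\rangle+10\delta R\ell+4\varepsilon(R)R^2 .$$
Together with (3.8), this gives
$$\phi(x_n)-\phi(x_m)\le10\delta R\ell+4\varepsilon(R)R^2.$$

For a long index $k$, (3.8) and the growth hypothesis give
$$\phi(x_{k+1})-\phi(x_k)\le\|x_{k+1}\|^2-\|x_k\|^2\le o(R^2),$$
uniformly in $k<N$. Summing over all blocks and long indices, and using (3.9), we obtain $\limsup\phi(x_N)/R_N^2\le10M\delta$. As $\delta$ is arbitrary, $\phi(x_N)=o(R_N^2)$.

Finally, choose $m=m(N)\le N$ with $\|x_m\|=R_N$. Then $m\to\infty$ and $R_m=R_N$. By (3.8),
$$\|x_N\|\ge\|\pi x_N\|\ge\|\pi x_m\|=(1-o(1))R_N.$$
Both assertions follow. ∎

For monotone bifunctions, the iterates also measure how far the problem is from being solvable. Let $\mathcal B_0$ be the set of all $b\in\mathbb E$ for which there are $y,z\in C$ with
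$$f(y,w)-f(y,z)\ge\langle b,w-z\rangle\qquad\forall w\in C.$$
Then $\mathcal R\subset\mathcal B_0$, and $(x_n-z_n)/\lambda_n\in\mathcal B_0$ by (3.5). Let $\mathcal B$ be the closed convex hull of $\mathcal B_0$, and put $v=P_{\mathcal B}(0)$. Thus
$$\|b-v\|^2\le\|b\|^2-\|v\|^2\qquad\forall b\in\mathcal B.\tag{3.10}$$

**Lemma 3.7.** *If $f$ is monotone, then $v$ is the unique point of least norm in $\overline{\mathcal R}$. Moreover, $y-sv\in C$ and $f(y,y-sv)\le-s\|v\|^2$ for all $y\in C$ and $s\ge0$.*

*Proof.* Take $p_r$ from Lemma 2.5 and put $a_r=-p_r/r\in A(p_r)$. By monotonicity,
$$f(y,p_r)\le\langle a_r,p_r-y\rangle=-r\|a_r\|^2-\langle a_r,y\rangle\qquad\forall y\in C.\tag{3.11}$$
For $b\in\mathcal B_0$, take $w=p_r$ in the defining inequality. With (3.11), this gives
$$\|a_r\|^2\le\langle b,a_r\rangle+M_b(1+\|a_r\|)/r,$$
where $M_b$ does not depend on $r$. The same kind of inequality then holds for every $b\in\operatorname{conv}\mathcal B_0$. Hence $\limsup_{r\to\infty}\|a_r\|\le\|v\|$, and $a_r\to v$ by (3.10). Since $a_r\in\mathcal R\subset\mathcal B$, the first claim follows.

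For the second claim, note that $(1-s/r)y+(s/r)p_r\to y-sv$, and use (3.11) and $f_4$. ∎

In particular, a nonzero $v$ certifies that (EP) has no solution. Put $t_n=\sum_{k<n}\tau_k$.

**Theorem 3.8.** *Let $f$ be monotone and satisfy Assumption 1. Then the iterates of Algorithm 1 satisfy*
$$\frac{x_0-x_n}{t_n}\to v\quad\text{in norm}.$$
*Also $\|x_{n+1}\|\le\|x_n\|+O(1)$, so the growth hypothesis of Theorem 3.6(iv) is automatic.*

*Proof.* Let $w\in C$, $a\in A(w)$ and $\rho_n=\|x_n-w\|$. Monotonicity gives
$$f(y_n,w)\le\langle a,w-y_n\rangle\le\|a\|(\rho_n+\sqrt{q_n}).$$
By (3.3) and Young's inequality, for $n\ge n_0$,
$$\rho_{n+1}^2\le(\rho_n+\tau_n\|a\|)^2+M,\qquad M=\overline\lambda^{\,2}\|a\|^2/\kappa.$$
This proves the last assertion. For any $H>0$, it also gives
$$\max\{\rho_{n+1},H\}\le\max\{\rho_n,H\}+\tau_n\|a\|+\frac M{2H}.$$
Sum this inequality, use $t_n\ge n\beta\underline\lambda$, and let first $n\to\infty$ and then $H\to\infty$. We get $\limsup\rho_n/t_n\le\|a\|$. By Lemma 3.7,
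$$\limsup\|x_0-x_n\|/t_n\le\|v\|.$$
On the other hand, $(x_0-x_n)/t_n$ is a convex combination of the vectors $(x_k-z_k)/\lambda_k$, so it lies in $\mathcal B$. Now (3.10) finishes the proof. ∎

The next theorem concerns individual steps. Inequality (3.14) in its proof adapts to bifunctions the monotonicity of the extragradient residual, found in [14, 20]. The additional work is to identify the limit of the residual when there is no solution.

**Theorem 3.9.** *Let $f$ be monotone, satisfy Assumption 1, and satisfy*
$$f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|\,\|y-z\|\qquad\forall x,y,z\in C.\tag{3.12}$$
*Suppose that $\beta_n=1$ and $\limsup\lambda_n<1/L$. Then*
$$\frac{x_n-y_n}{\lambda_n}\to v,\qquad\frac{x_n-x_{n+1}}{\lambda_n}\to v$$
*in norm, and there are $u_n\in A(x_n)$, $n\ge1$, with $u_n\to v$. If $EP(f,C)=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* Put $a_n=(x_n-y_n)/\lambda_n$ and $b_n=(x_n-x_{n+1})/\lambda_n$, so that $x_{n+1}-y_n=\lambda_n(a_n-b_n)$.

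*Step 1: the residual decreases.* By (3.12) and (3.5), for all $w\in C$,
$$f(x_{n+1},w)+L\|x_{n+1}-y_n\|\,\|w-x_{n+1}\|\ge\langle b_n,w-x_{n+1}\rangle.$$
The Moreau–Rockafellar sum rule gives $u_{n+1}\in A(x_{n+1})$ with $\|u_{n+1}-b_n\|\le L\|x_{n+1}-y_n\|$. Thus, for some $\sigma<1$ and all large $n$,
$$u_{n+1}\in A(x_{n+1}),\qquad\|u_{n+1}-b_n\|\le\sigma\|a_n-b_n\|.\tag{3.13}$$
From here on, we use (3.12) and the bound on $\limsup\lambda_n$ only through (3.13). After discarding finitely many terms, we may assume that $u_0\in A(x_0)$ and that (3.2) and (3.13) hold for all $n\ge0$.

Add (3.6) to the inequalities
$$\lambda_nf(x_n,y_n)\ge-\lambda_n^2\langle u_n,a_n\rangle,\qquad\lambda_nf(x_{n+1},x_n)\ge\lambda_n^2\langle u_{n+1},b_n\rangle.$$
Monotonicity gives
$$\langle u_{n+1},b_n\rangle+\langle a_n,a_n-b_n\rangle-\langle u_n,a_n\rangle\le0.$$
Expanding and using (3.13), we obtain
$$\|u_{n+1}\|^2\le\|u_n\|^2-\|u_n-a_n\|^2-(1-\sigma^2)\|a_n-b_n\|^2.\tag{3.14}$$
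Hence $\|u_n\|$ has a limit $\ell$, and $u_n-a_n$, $a_n-b_n$ and $u_{n+1}-b_n$ are square summable. In particular, $\|b_n\|\to\ell$, the sequence $\{q_n\}$ is bounded, and
$$\sum_n\|b_{n+1}-b_n\|^2<\infty.$$

*Step 2: comparison with a shifted trajectory.* Let $X:[0,\infty)\to\mathbb E$ be piecewise affine with $X(t_n)=x_n$. Then $X'=-b_n$ on $(t_n,t_{n+1})$. Add (3.4) for $(n,w)=(i,y_j)$ and for $(n,w)=(j,y_i)$, after dividing by the respective steps. By monotonicity,
$$\langle b_i,x_{i+1}-y_j\rangle+\langle b_j,x_{j+1}-y_i\rangle\ge-q_i/\lambda_i-q_j/\lambda_j.$$
For $s\in[t_i,t_{i+1}]$, the points $x_{i+1}$ and $y_i$ are within a fixed distance of $X(s)$. Since $\{b_n\}$ is bounded, there is a constant $M$ with
$$\langle b_i-b_j,X(s)-X(t)\rangle\ge-M\qquad\big(s\in[t_i,t_{i+1}],\ t\in[t_j,t_{j+1}]\big).$$
Thus $\frac d{dt}\|X(t+h)-X(t)\|^2\le2M$ almost everywhere, and
$$\|X(t+h)-X(t)\|^2\le\|X(h)-X(0)\|^2+2Mt\qquad(t,h\ge0).\tag{3.15}$$

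*Step 3: a long, almost straight piece.* Fix $\varepsilon>0$. For large $m$, put
$$J=\lfloor\varepsilon m\rfloor,\qquad\omega_m=\sum_{k\ge m}\|b_{k+1}-b_k\|^2.$$
For some $n\in\{m,2m,\dots,Jm\}$, we have $\sum_{k=n}^{n+m-1}\|b_{k+1}-b_k\|^2\le\omega_m/J$. Hence, as $m\to\infty$,
$$\max_{n\le k\le n+m}\|b_k-b_n\|^2\le m\omega_m/J\to0.$$
With $h=t_{n+m}-t_n$, it follows that $\|X(t_n+h)-X(t_n)\|/h\to\ell$.

Also $h\ge\underline\lambda m$ and $t_n\le\overline\lambda\varepsilon m^2$, while $\|X(h)-X(0)\|/h\to\|v\|$ by Theorem 3.8. Dividing (3.15) at $t=t_n$ by $h^2$ therefore gives
$$\ell^2\le\|v\|^2+2M\overline\lambda\varepsilon/\underline\lambda^2.$$
So $\ell\le\|v\|$. As $u_n\in\mathcal B$, (3.10) gives $u_n\to v$. Then $a_n\to v$ and $b_n\to v$ as well.

Finally, if $\{x_n\}$ has a bounded subsequence, Theorem 3.8 gives $v=0$. Then $q_n\to0$, and Lemma 3.3 produces a solution. ∎

## 4. Application to Variational Inequality Problems

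Let $G:C\to\mathbb E$ be $L$-Lipschitz, and let $VI(G,C)$ be the set of $x^*\in C$ with $\langle G(x^*),y-x^*\rangle\ge0$ for all $y\in C$. For $f(x,y)=\langle G(x),y-x\rangle$, we have $A=G+N_C$, where $N_C$ is the normal cone. The scheme (1.1) becomes
$$y_n=P_C(x_n-\lambda_nG(x_n)),\quad z_n=P_C(x_n-\lambda_nG(y_n)),\quad x_{n+1}=(1-\beta_n)x_n+\beta_nz_n.$$

**Corollary 4.1.** *Let $\dim\mathbb E<\infty$, and let $G$ be pseudomonotone and Lipschitz. Then the iterates of Algorithm 1 converge to a solution if $VI(G,C)\ne\emptyset$, and $\|x_n\|\to\infty$ otherwise. In the second case, if $\|G(x)\|=o(\|x\|)$ as $\|x\|\to\infty$, then every cluster point $d$ of $x_n/\|x_n\|$ is a recession direction of $C$ with $\langle G(w),d\rangle\le0$ for all $w\in C$.*

*Proof.* Assumption 1 and (AC) hold. The bounds $\|y_n-x_n\|\le\overline\lambda\|G(x_n)\|$ and $\|z_n-x_n\|\le\overline\lambda\|G(y_n)\|$ show that sublinear growth of $G$ implies the growth hypothesis in Theorem 3.6(iv). ∎

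For monotone operators, no compactness, weak continuity or knowledge of $L$ is needed.

**Corollary 4.2.** *Let $G$ be monotone and Lipschitz, and let $\mathbb E$ be any real Hilbert space. Take $\beta_n=1$ and*
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|x_n-y_n\|}{\|G(x_n)-G(y_n)\|},\ \frac{\mu\|x_{n+1}-y_n\|}{\|G(x_{n+1})-G(y_n)\|}\Big\},$$
*omitting any fraction whose denominator is zero. Then $(x_n-x_{n+1})/\lambda_n$ converges in norm to the least-norm point of $\overline{\operatorname{ran}}(G+N_C)$. If $VI(G,C)\ne\emptyset$, then $x_n$ converges weakly to a solution. Otherwise $\|x_n\|\to\infty$.*

*Proof.* The steps decrease to a limit that is at least $\min\{\lambda_0,\mu/L\}$. Also
$$\Delta_n=\langle G(x_n)-G(y_n),x_{n+1}-y_n\rangle\le\frac{\mu q_n}{2\lambda_{n+1}},$$
so (3.2) holds. The vector $u_{n+1}=b_n+G(x_{n+1})-G(y_n)$ belongs to $A(x_{n+1})$ and satisfies
$$\|u_{n+1}-b_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|a_n-b_n\|.$$
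Hence (3.13) holds. The proof of Theorem 3.9 and Theorem 3.6(i) now apply. ∎

## 5. Illustrative Examples

**Example 5.1.** Consider the Nash–Cournot bifunction $f(x,y)=\langle Px+Qy+c,y-x\rangle$ of [3, 6], where $Q$ and $P-Q$ are symmetric positive semidefinite matrices. It is monotone and satisfies (3.12) with $L=\|P-Q\|$. For $C=\mathbb R^m$, we have $\mathcal R=c+\operatorname{ran}(P+Q)$. Under the step-size hypotheses of Theorem 3.9, the scaled displacements converge to the least-squares residual of the system $(P+Q)x+c=0$.

**Example 5.2.** On $C=\mathbb R^3$, let
$$G(\xi)=(1+\|\xi\|^2)^{-1/2}(-\xi_2,\xi_1,-1).$$
This operator is bounded and Lipschitz and has no zero. It is pseudomonotone, being a positive multiple of a monotone operator, but it is not monotone on the $\xi_3$-axis. Here $D$ is the ray through $(0,0,1)$. Corollary 4.1 gives $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to(0,0,1)$ from every starting point.

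**Example 5.3.** Monotonicity cannot be replaced by pseudomonotonicity in Theorem 3.8. Take $G(x)=-x$ on $C=[1,\infty)$, with $\beta_n=1$ and a constant step $\lambda<1$. Then $x_{n+1}=(1+\lambda+\lambda^2)x_n$, so $x_n/t_n\to\infty$.

**Example 5.4.** Following Edelstein [21], regard complex $\ell^2$ as a real Hilbert space, take $C=\ell^2$, and let
$$G(\xi)_k=-\frac{2\pi i}{k!}(\xi_k-1),\qquad k\ge1.$$
This operator is monotone and Lipschitz and has no zero. The solution of $\xi'=-G(\xi)$ with $\xi(0)=0$ is $\xi_k(t)=1-e^{2\pi it/k!}$, and $\xi(m!)\to0$ as $m\to\infty$. So the continuous flow returns arbitrarily close to its starting point. In contrast, the iterates of Corollary 4.2 tend to infinity in norm. Their divergence is therefore a property of the discrete method that the flow does not share.

## 6. Conclusion

We have described the self-adaptive two-step extragradient method without assuming solvability. Under Assumption 1, the iterates either converge weakly to a solution or tend to infinity outside a set of indices of density zero. The exceptional set can be discarded under (AC), and also in the monotone settings of Theorem 3.9 and Corollary 4.2. We have not determined whether it can be discarded for every pseudomonotone problem in infinite dimensions, or whether the growth hypothesis in Theorem 3.6(iv) is needed.
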